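# Optimal estimation error of gradient descent and SGD in deep regressions without early stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee for a trained network has to control approximation, generalization and optimization together. This is hardest when training continues until noisy labels are fitted exactly. In that regime, the paper *Estimation error of gradient descent in deep regressions* states the rate $n^{-1/(10d+9)}$ for Lipschitz targets, and asks for the minimax rate and for an extension to stochastic gradient descent (SGD). We obtain both for the same logistic network with Gaussian initialization. At polynomial width, the iterates converge to an interpolant, and every sufficiently late iterate has error $O(n^{-2/(d+2)})$, with no logarithmic factor. Single-sample SGD with a constant step size reaches this error in $O(\log n)$ passes over the data, and at that step size stopping much earlier costs a power of $n$. The result holds at every fixed depth of at least three and for inputs of low intrinsic dimension. With a mixture of Gaussian scales it covers every Hölder smoothness above $1/2$.

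## 1 Introduction

The error of a neural network estimator has three sources: approximation, generalization and optimization. The first two are well understood for least squares estimators. Approximation bounds such as those of Yarotsky (2017) give the minimax rate $n^{-2\beta/(2\beta+d)}$ of Stone (1982) for $\beta$-smooth targets, up to logarithms (Schmidt-Hieber, 2020; Nakada & Imaizumi, 2020). The third is understood for very wide networks, which stay close to their linearization and reach zero training loss (Jacot et al., 2018; Chizat et al., 2019; Liu et al., 2022).

Analyses of all three errors usually limit the training time. Kuzborskij & Szepesvári (2022) obtain the optimal Lipschitz rate for early-stopped shallow ReLU networks. Zhou et al. (2026) obtain optimal rates for gradient descent and SGD over classes defined by the tangent kernel. For deep logistic networks, Kohler (2025) reaches Stone's rate up to $n^\epsilon$. Kohler, Krzyżak & Molinero Römer (2026) reduce the loss to a power of $\log n$ and allow data near a manifold.

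Without early stopping the network fits the noise. In fixed dimension this can ruin the estimator (Rakhlin & Zhai, 2019; Kohler & Krzyżak, 2021), although good interpolants can be constructed directly (Belkin et al., 2019; Mücke & Steinwart, 2019). The closest earlier work is Haas et al. (2023). They show that adding a narrow spike to a kernel turns interpolation into ridge regression, with rates optimal up to $\log^2n$. They realize such kernels at infinite width by adding oscillations to the activation. Park et al. (2025) use the same mechanism to obtain vanishing training and excess risks for finite ReLU networks, trained by gradient flow from a specially localized initialization.

The paper *Estimation error of gradient descent in deep regressions*, cited as [S], studies a three-layer logistic network with Gaussian initialization. It states the rate $n^{-1/(10d+9)}$ for all late iterates of gradient descent. The first three open problems in its conclusion are SGD, the minimax rate and greater depth. We address all three.

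### 1.1 The regression problem and main result of this paper

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f^*(X)+\xi$ and $X$ has law $\nu$ on $\Omega=[-B_x,B_x]^d$. Let $\sigma(t)=1/(1+e^{-t})$ and fix $\ell\ge1$. Let $T_U:\mathbb R^d\to(0,1)^d$ be a composition of $\ell$ layers $y\mapsto\sigma(Ay+u)$ with $A\in\mathbb R^{d\times d}$. The vector $U$ collects their weights and biases. The network is

$$f_W(x)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma\big(v_k\cdot T_{U_k}(x)+b_k\big),\tag{1}$$

with parameter blocks $W^k=(a_k,v_k,b_k,U_k)$. For $\ell=1$ this is exactly the network of [S].

The blocks are initialized independently. Block $k$ receives a scale $\rho_k$, and then independent parameters

$$U_k\sim N(0,I),\qquad (v_k,b_k)\sim N(0,\rho_k^2I),\qquad a_k\sim N(0,\tau^2).\tag{2}$$

When every $\rho_k$ equals $s$, this is the initialization of [S] with $(\sigma_1,\sigma_2,\sigma_3)=(1,s,\tau)$.

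Let $L_n(W)=\frac1n\sum_i(f_W(X_i)-Y_i)^2$. All parameters are trained with one constant step size:

$$W_{t+1}=W_t-\frac{\eta}{n_b}\sum_{i\in I_t}\nabla_W\big(f_W(X_i)-Y_i\big)^2\Big|_{W=W_t}.\tag{3}$$

The $I_t$ are independent uniform subsets of $\{1,\dots,n\}$ of size $n_b$. Thus $n_b=n$ is gradient descent and $n_b=1$ is single-sample SGD. No penalty, projection or truncation is used.

**Theorem 1 (Informal).** *Let $f^*$ be Lipschitz and let $X$ have a square-integrable density. In the model of [S], take*

$$\sigma_1=1,\qquad\sigma_2=n^4,\qquad\sigma_3^2=\Theta\big(n^{-4+\frac1{d+2}}\big),\qquad m\ge n^{28}.$$

*Use either*

- *gradient descent, with $\eta=\Theta(1)$ and $t_0=\Theta(n^{\frac{d+1}{d+2}}\log n)$, or*
- *single-sample SGD, with $\eta=\Theta(n^{-\frac1{d+2}})$ and $t_0=\Theta(n\log n)$.*

*With probability $1-O(1/n)$, the iterates converge to a network that interpolates the data, and*

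$$\sup_{t_0\le t\le\infty}\|f_{W_t}-f^*\|^2_{L^2(\nu)}=O\big(n^{-\frac2{d+2}}\big).$$

*For this SGD, the order $n\log n$ of $t_0$ cannot be reduced.*

Theorems 6 and 7 give the formal and more general statements.

### 1.2 Contribution

We replace the exponent $1/(10d+9)$ by the optimal $2/(d+2)$, while keeping the network, the form of the initialization and the unlimited training time of [S]. Compared with the results for logistic networks cited above, we remove both the logarithmic loss and the stopping rule. Compared with Haas et al. (2023), we use a standard activation, finite polynomial width and discrete stochastic updates, and our rate is exact.

The principle that a nearly diagonal part of the kernel acts as a ridge penalty is known (Bartlett et al., 2020; Haas et al., 2023). Our observation is that the saturation of logistic units produces such a part by itself. Gaussian initialization then induces a ridge parameter of order $\sigma_2\sigma_3^2/n$.

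We also determine the order of the training time of SGD. Interpolation is known to remove the noise of constant-step SGD (Ma et al., 2018). Theorem 7 shows that here the optimal test error depends on this effect.

### 1.3 Organization

Section 2 fixes notation and assumptions. Section 3 gives the error decomposition, the intermediate bounds and the main theorems. Section 4 discusses limitations. The remaining proofs are in the supplementary material.

## 2 Notations and assumptions

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The $L^2$ norms under $\nu$ and under the empirical measure are $\|\cdot\|_\nu$ and $\|\cdot\|_n$. The $L^2$ Sobolev space of order $q$ is $H^q$.

Positive constants $c,C$ may change from line to line. They depend only on $d,\ell,B_x$, the constants in the assumptions, and the exponent $p$ chosen in Section 3.2. Throughout, $n$ exceeds a constant of the same kind.

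Split $\nabla_Wf_{W_0}(x)=(\phi(x),\psi(x))$, where $\phi(x)\in\mathbb R^m$ is the gradient in the output weights. Note that $|\phi(x)|\le1$. Let $\Phi$ and $\Psi$ have rows $\phi(X_i)^\top$ and $\psi(X_i)^\top$, and put

$$S=\Psi\Psi^\top,\qquad\Theta=\Phi\Phi^\top+S,\qquad y=\big(Y_i-f_{W_0}(X_i)\big)_{i\le n}.$$

### 2.2 Assumptions

**Assumption 1.** Let $\beta>1/2$ and $k_\beta=\lceil\beta\rceil-1$. The target $f^*$ extends to a function on $\mathbb R^d$ whose derivatives of order at most $k_\beta$ are bounded by $B_{\mathcal F}$. Those of order $k_\beta$ are $(\beta-k_\beta)$-Hölder with constant $B_{\mathcal F}$. The noise satisfies $\mathbb E[e^{u\xi}\mid X]\le e^{C_\xi^2u^2/2}$ for all real $u$.

**Assumption 2.** There are $D\in(0,d]$, $\kappa\in(0,1]$ and $B_\nu\ge1$ with the following properties for every $\epsilon\in(0,1]$. The support of $\nu$ is covered by $B_\nu\epsilon^{-D}$ balls of radius $\epsilon$. Independent $X,X'\sim\nu$ satisfy $\mathbb P(|X-X'|\le\epsilon)\le B_\nu\epsilon^\kappa$.

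**Remark 1.** The bounded Lipschitz targets of [S] have $\beta=1$. If $\nu$ has a square-integrable density $f_\nu$, as in [S], then the density of $X-X'$ is at most $\int f_\nu^2$. So Assumption 2 holds with $D=d$ and $\kappa=1$. In general no density is required.

## 3 Error decomposition, proof sketch and main results

### 3.1 Error decomposition

**Proposition 1.** *Suppose $S$ is invertible. Put $\hat a=\Phi^\top\Theta^{-1}y$ and*

$$\bar f(x)=f_{W_0}(x)+\hat a\cdot\phi(x)+y^\top\Theta^{-1}\Psi\psi(x).\tag{4}$$

*Then $\hat a=(I+\Phi^\top S^{-1}\Phi)^{-1}\Phi^\top S^{-1}y$, and for every $a^*\in\mathbb R^m$,*

$$\tfrac13\|f_{W_t}-f^*\|_\nu^2\le\underbrace{\|a^*\cdot\phi-f^*\|_\nu^2}_{\mathcal E_{app}}+\underbrace{\|\bar f-a^*\cdot\phi\|_\nu^2}_{\mathcal E_{gen}}+\underbrace{\|f_{W_t}-\bar f\|_\nu^2}_{\mathcal E_{opt}}.$$

*Proof.* Use the identity $(I+\Phi^\top S^{-1}\Phi)\Phi^\top=\Phi^\top S^{-1}\Theta$ and the triangle inequality. ∎

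The function $\bar f$ is the minimum-norm interpolant of the linearized network. Its output coefficients $\hat a$ form a weighted ridge estimator.

**Remark 2.** The decomposition in [S] uses the training loss and a uniform generalization gap, and it cannot give consistency under noise. Inequalities (8) and (10) there together bound the population loss by $\epsilon^2/2$. That loss is at least $\mathbb E\xi^2$, so they cannot both hold once $\epsilon^2<2\mathbb E\xi^2$. We use no result of [S].

### 3.2 Proof sketch

Fix $p\ge0$ with

$$2\beta-1-D<p<2\beta-1.\tag{5}$$

Such a $p$ always exists. We also allow $p=0$ when $d=D=\beta=1$. Set

$$K=\Big\lceil\frac{\log_2n}{2\beta+D}\Big\rceil,\qquad h=2^{-K},\qquad\lambda=h^{D+1+p},\qquad\gamma=n\lambda,$$

and choose

$$s\ge n^{4/\kappa},\qquad\tau^2=nh^{D+1}/s,\qquad m\ge s^7.\tag{6}$$

The scales have the law

$$\mathbb P(\rho=2^j)=\pi_j:=(1-2^{-p})2^{-jp}\quad(0\le j<K),\qquad\mathbb P(\rho=s)=\pi_K:=h^p.\tag{7}$$

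For $p=0$ all scales equal $s$, and we have the initialization of [S]. This choice is allowed whenever $\beta<(D+1)/2$, and for Lipschitz targets with $D=d$ in every dimension. We often use

$$n\asymp h^{-2\beta-D},\qquad n^c\le\gamma\le n^{1-c},\qquad h^p\tau^2s=\gamma.$$

Assumptions 1 and 2 and the choices (5)–(7) are in force in all the statements below.

A block of scale $s$ is saturated outside a layer of thickness about $1/s$. Inside that layer, its gradient in $U$ has size about $\tau s/\sqrt m$. These gradients contribute about $h^p\tau^2s=\gamma$ to the diagonal of $S$, while two different inputs rarely lie in the same layer. The first step makes this precise.

**Theorem 2.** *With probability at least $1-C/n$:*

1. $c\gamma I\preceq S\preceq C\gamma I$;
2. $\int|\Psi\psi(x)|^2d\nu\le\lambda^2$ *and* $\int|\psi(x)|^2d\nu\le C\gamma$;
3. $\|f_{W_0}\|_\nu^2+\|f_{W_0}\|_n^2\le n^{-2}$ *and* $|y|^2\le Cn$.

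Next, $T_U$ is a well-conditioned change of variables with positive probability. A Radon representation in the new variables gives the approximation bound.

**Theorem 3.** *There is $a^*\in\mathbb R^m$, independent of the sample, such that with probability at least $1-C/n$,*

$$\|a^*\cdot\phi-f^*\|_\nu^2+\|a^*\cdot\phi-f^*\|_n^2+\lambda|a^*|^2\le Ch^{2\beta}.$$

By Theorem 2, $\hat a$ behaves like ridge regression with parameter $\lambda$. We show that its effective dimension is $O(h^{-D})$.

**Theorem 4.** *For this $a^*$, with probability at least $1-C/n$, $\mathcal E_{gen}\le Ch^{2\beta}$.*

Finally, a supermartingale argument confines the whole trajectory to a region where the network is almost linear in $W$.

**Theorem 5.** *There are constants $c_0,c_1>0$ such that the following holds for $1\le n_b\le n$ and $0<\eta\le c_0/(1+\gamma/n_b)$. With probability at least $1-C/n$, the sequence $W_t$ converges, and for all $t\ge0$,*

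$$L_n(W_t)\le n^2e^{-c_1\eta\lambda t},\qquad\mathcal E_{opt}\le CnL_n(W_t)+Cn^{-3}.$$

### 3.3 Main results

**Theorem 6.** *Let Assumptions 1 and 2 hold. Initialize (1) by (2) with the parameters (5)–(7). Run (3) with any batch size $n_b$ and with $0<\eta\le c_0/(1+\gamma/n_b)$. Put $t_0=4\log n/(c_1\eta\lambda)$.*

*With probability at least $1-C/n$ over the data, the initialization and the batches, $W_t$ converges to a limit $W_\infty$ with $f_{W_\infty}(X_i)=Y_i$ for all $i$, and*

$$\sup_{t_0\le t\le\infty}\|f_{W_t}-f^*\|_\nu^2\le C\,n^{-\frac{2\beta}{2\beta+D}}.$$

*Proof.* Intersect the events of Theorems 2–5. For $t\ge t_0$ we have $L_n(W_t)\le n^{-2}$, so $\mathcal E_{opt}\le C/n\le Ch^{2\beta}$. Proposition 1 gives the bound. The claims about $W_\infty$ follow by continuity. ∎

For integer $D$ this rate is minimax optimal, by Stone (1982) applied to the uniform law on a $D$-dimensional cube. If the output is truncated at level $\Theta(\log n)$, as in [S], the same rate holds in expectation. Indeed, the failure event then contributes only $O(n^{-1}\log^2n)$.

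At the largest allowed step size, gradient descent has $t_0\asymp n^{(D+1+p)/(2\beta+D)}\log n=o(n)$. Every batch size $n_b\le\gamma$ has $n_bt_0\asymp n\log n$, which is $O(\log n)$ passes over the data. For single samples this order is sharp.

**Theorem 7.** *Assume in addition that $\xi$ is independent of $X$ and has positive variance, on which the constants may now depend. Let $n_b=1$ and $\eta=c_0/(1+\gamma)$. For each integer $t$ with $n\le t\le n\log(\gamma/\log n)$, with probability at least $c$,*

$$\|f_{W_t}-f^*\|_\nu^2\ge c\,\gamma^{-1}e^{-t/n}.$$

Since $\gamma^{-1}\asymp h^{2\beta}h^{-1-p}$, this exceeds the rate of Theorem 6 by a power of $n$ whenever $n\le t\le cn\log n$. In the setting of Theorem 1, stopping after $\frac{1-\epsilon}{d+2}\log n$ passes, for fixed $\epsilon\in(0,1)$, leaves an error of at least $cn^{-(2-\epsilon)/(d+2)}$ with constant probability.

**Remark 3.** The informal theorem of [S] quotes a width near $n^2$. Its formal theorem requires $m\gtrsim n^2/\lambda_{\min}(K_0)^2$, where $(K_0)_{ij}=\mathbb E[\sigma(w\cdot X_i+b)\sigma(w\cdot X_j+b)]$. For fixed variances this requirement is superpolynomial.

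To see this, fix $N$ and take a grid of mesh $C_Nn^{-1/d}$ on which the piecewise polynomials of degree below $N$ have dimension less than $n$. Some unit vector $u\in\mathbb R^n$ is orthogonal to all their sample values. Taylor's theorem then gives $u^\top K_0u\le C_N'n^{1-2N/d}$.

## 4 Conclusion and future work

With suitable initial variances, a logistic network trained to interpolation by gradient descent or SGD attains the exact minimax rate. Several questions remain.

First, our width is a large polynomial, although its exponent does not grow with $d$, $\ell$ or $\beta$. We have not optimized it. Second, the variances depend on $n$, $\beta$ and $D$, and high smoothness requires the mixture (7). An adaptive choice would be valuable, as would a treatment of $\beta\le1/2$. Third, we prove a logarithmic number of passes only for small batches, not for full-batch descent. Finally, the analysis stays in the nearly linear regime and says nothing about feature learning.

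## References

- [S] *Estimation error of gradient descent in deep regressions.* Manuscript.
- F. Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS* 117.
- M. Belkin, A. Rakhlin, A. Tsybakov (2019). Does data interpolation contradict statistical optimality? *AISTATS*.
- A. Caponnetto, E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- L. Chizat, E. Oyallon, F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*; arXiv:2305.14077.
- D. Hsu, S. Kakade, T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
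- A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- M. Kohler (2025). On the rate of convergence of an over-parametrized deep neural network regression estimate learned by gradient descent. arXiv:2504.03405.
- M. Kohler, A. Krzyżak (2021). Over-parametrized deep neural networks minimizing the empirical risk do not generalize well. *Bernoulli* 27.
- M. Kohler, A. Krzyżak, V. Molinero Römer (2026). Learning of deep neural network regression estimates using gradient descent with pruning. arXiv:2608.25743.
- I. Kuzborskij, C. Szepesvári (2022). Learning Lipschitz functions by GD-trained shallow overparameterized ReLU neural networks. arXiv:2212.13848.
- C. Liu, L. Zhu, M. Belkin (2022). Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59.
- S. Ma, R. Bassily, M. Belkin (2018). The power of interpolation. *ICML*.
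- N. Mücke, I. Steinwart (2019). Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686.
- R. Nakada, M. Imaizumi (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *JMLR* 21.
- G. Ongie, R. Willett, D. Soudry, N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
- S. Oymak, M. Soltanolkotabi (2019). Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*.
- J. Park, P. Bloebaum, S. Kasiviswanathan (2025). Benign overfitting of two-layer ReLU networks in fixed dimension through localized initialization. arXiv:2505.11621.
- A. Rakhlin, X. Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
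- C. Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying (2026). Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.

# Supplementary material

## A Preliminaries

Write a generic initial block as $a=\tau\bar a$ and $(v,b)=\rho(\bar v,\bar b)$, where the barred variables are standard Gaussian. Put

$$z(x)=\bar v\cdot T_U(x)+\bar b,\qquad\varphi(x)=\sigma(\rho z(x)).$$

The coordinates of $\sqrt m\,\phi$ are independent copies of $\varphi$. The symbol $\Pi$ denotes any quantity of the form $C(1+|U|+|\bar v|)^C$. On $\Omega$, each derivative of $T_U(x)$ in $(x,U)$ is bounded by a polynomial in $|U|$.

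We have $\sigma'(t)\ge e^{-|t|}/4$, and $|\sigma^{(j)}(t)|\le C_je^{-|t|}$ for $j\ge1$. The inequality $|t|+|t'|\ge\frac12|t-t'|+\frac12|t|$, followed by integration over $\bar b$ alone, gives

$$\mathbb E_{\bar b}\,e^{-\rho|z(x)|-\rho|z(x')|}\le\frac C\rho\,e^{-\rho|z(x)-z(x')|/2}.\tag{A.1}$$

We use two published concentration inequalities.

**Lemma A.1** (Hsu et al., 2012, main theorem, in weakened form). *Suppose a random vector $\boldsymbol\xi$ satisfies $\mathbb Ee^{u\cdot\boldsymbol\xi}\le e^{C_\xi^2|u|^2/2}$ for all $u$. For every matrix $Q$ and $t>0$, with probability at least $1-e^{-t}$,*

$$|Q\boldsymbol\xi|^2\le C_\xi^2\big(2\|Q\|_F^2+3t\|Q\|^2\big).$$

**Lemma A.2** (Tropp, 2015, Theorem 7.7.1). *Let $Z_i$ be independent centered symmetric matrices with $\lambda_{\max}(Z_i)\le R$ and $\sum_i\mathbb EZ_i^2\preceq V$. For $t\ge\|V\|^{1/2}+R/3$,*

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big).$$

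## B Proof of Theorem 2: the kernel of the hidden layers

**Lemma B.1.** *For distinct $x,x'\in\Omega$, $\ \mathbb E\big[\Pi\,|z(x)-z(x')|^{-3/4}\big]\le C|x-x'|^{-3/4}$.*

*Proof.* Consider one layer, with distinct inputs $y_1,y_2$ in a fixed bounded set. Let $e=(y_1-y_2)/|y_1-y_2|$ and let $A_1$ be the first row of $A$. The lower bound on $\sigma'$ gives

$$|\sigma(Ay_1+u)-\sigma(Ay_2+u)|\ge\tfrac14e^{-C|(A,u)|}\,|A_1e|\,|y_1-y_2|.$$

The variable $A_1e$ is standard Gaussian, so $\mathbb E|A_1e|^{-7/8}<\infty$. Hölder's inequality gives $\mathbb E[e^{C|(A,u)|}|A_1e|^{-3/4}]\le C$. In the same way, $\mathbb E[e^{C|\bar v|}|\bar v\cdot e|^{-3/4}]\le C$. Bound $\Pi$ by a product of such exponentials, one for each layer, and integrate from the last layer to the first. ∎

*Proof of Theorem 2.* The product $\psi(x)\cdot\psi(x')$ is the average of $m$ independent copies of

$$Z(x,x')=\tau^2\bar a^2\,\sigma'(\rho z(x))\,\sigma'(\rho z(x'))\;w(x)\cdot w(x').$$

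Here $w(x)$ is the gradient of $v\cdot T_U(x)+b$ in $(v,b,U)$, so $|w(x)|\le\rho\Pi$. Hence

$$\operatorname{Var}\big(\psi(x)\cdot\psi(x')\big)\le C\tau^4s^4/m\le Cn^2s^2/m\le Cn^{-18}.\tag{B.1}$$

By (A.1), Lemma B.1 and $e^{-t/2}\le Ct^{-3/4}$,

$$\big|\mathbb E[Z(x,x')\mid\rho]\big|\le C\tau^2\rho\min\{1,(\rho|x-x'|)^{-3/4}\}.$$

If $\rho\ne s$, then $\tau^2\rho\le\tau^2/h\le n^{-3}$. Since $h^p\tau^2s=\gamma$, it follows that

$$|\mathbb EZ(x,x')|\le C\gamma\min\{1,(s|x-x'|)^{-3/4}\}+Cn^{-3}.\tag{B.2}$$

*Diagonal.* One coordinate of $w(x)$ is the derivative in the bias of the first neuron of the last inner layer. It equals $\rho\bar v_1\sigma'(\cdot)$, with $\sigma'$ evaluated at that neuron's input. The event

$$\{\rho=s,\ |U|\le1,\ \bar v_1\ge1,\ |\bar v|\le2,\ |z(x)|\le1/s\}$$

has probability at least $ch^p/s$, and on it $Z(x,x)\ge c\tau^2s^2\bar a^2$. Together with (B.2), this gives $c\gamma\le\mathbb EZ(x,x)\le C\gamma$.

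Now apply (B.1), Chebyshev's inequality and a union bound. With probability at least $1-C/n$, every $S_{ii}$ lies in $[c\gamma,C\gamma]$ and $\int|\psi|^2d\nu\le C\gamma$.

*Off the diagonal.* Assumption 2 gives

$$\mathbb E\min\{1,(s|X-X'|)^{-3/2}\}\le\int_0^1B_\nu\big(u^{-2/3}/s\big)^\kappa du\le3B_\nu n^{-4}.$$

By (B.1) and (B.2), $\mathbb E(\psi(X)\cdot\psi(X'))^2\le C\gamma^2n^{-4}$. Therefore

$$\mathbb E\sum_{i\ne j}S_{ij}^2\le C\lambda^2,\qquad\mathbb E\int|\Psi\psi(x)|^2d\nu\le C\lambda^2/n.\tag{B.3}$$

By Markov's inequality, with probability at least $1-C/n$, the off-diagonal part of $S$ has norm at most $\gamma/\sqrt n$ and the last integral is at most $\lambda^2$. This proves parts 1 and 2.

For part 3, apply Markov's inequality to $\mathbb Ef_{W_0}(x)^2\le\tau^2\le n^{-3}$, and Chebyshev's inequality to $\frac1n\sum_i\xi_i^2$. ∎

## C Proof of Theorem 3: approximation by the initial features

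Put $q=(d+1+p)/2$.

**Lemma C.1.** *There is $g\in C_c^\infty(\mathbb R^d)$ with $|g-f^*|\le Ch^\beta$ on $\operatorname{supp}\nu$ and $\lambda\|g\|_{H^q}^2\le Ch^{2\beta}$.*

*Proof.* Multiplying by a fixed cutoff, we may take the extension of $f^*$ to have compact support. Fix $\varrho\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $f_j=f^**2^{jd}\varrho(2^j\cdot)$ for $j\ge0$, and $f_{-1}=0$. Subtracting Taylor polynomials of $f^*$ inside the convolutions gives

$$\|f_j-f^*\|_\infty\le C2^{-j\beta},\qquad\|\partial^\alpha(f_j-f_{j-1})\|_\infty\le C_\alpha2^{j(|\alpha|-\beta)}.$$

Take smooth cutoffs $\chi_j$ that equal one on $\operatorname{supp}\nu$, vanish beyond distance $2^{-j}$ from it, and satisfy $|\partial^\alpha\chi_j|\le C_\alpha2^{j|\alpha|}$. Their supports have volume at most $C2^{-j(d-D)}$.

The function $g=\sum_{j=0}^K\chi_j(f_j-f_{j-1})$ equals $f_K$ on $\operatorname{supp}\nu$. Its $j$th term has $H^N$ norm at most $C2^{j(N-\beta-(d-D)/2)}$ for each fixed integer $N\ge0$. By interpolation the same holds for $N=q$. The exponent is then $(D+1+p-2\beta)/2$, which is positive by (5). Summing gives $\|g\|_{H^q}^2\le Ch^{2\beta}/\lambda$.

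In the additional case $d=D=\beta=1$, $p=0$, take $g=f_K$. Then $\|g\|_{H^1}\le C$ and $\lambda=h^2$. ∎

Let $I=[-\sqrt d,\sqrt d]$ and $I'=[-\sqrt d-1,\sqrt d+1]$. Write $k_A(t)=A\sigma'(At)$.

**Lemma C.2.** *For $A\in[1,2]$ and $u\in H^{p/2}(\mathbb R)$, there are $\mu_0,\dots,\mu_K\in L^2(I')$, depending continuously on $(A,u)$, such that $\mu_j=0$ whenever $\pi_j=0$, and*

$$u=\sum_{j<K}k_{2^jA}*\mu_j+\mu_K\quad\text{a.e. on }I,\qquad\sum_{j:\,\pi_j>0}\frac{\|\mu_j\|_{L^2}^2}{\pi_j}\le C\|u\|_{H^{p/2}}^2.$$

*Proof.* If $p=0$, take $\mu_K=u1_{I'}$. Let $p>0$, and let $j_0$ be a large constant to be chosen below.

Split $u=\sum_{j=j_0}^Ku_j$ by frequency. The band of $u_{j_0}$ is $|\omega|\le2^{j_0}$, and that of $u_K$ is $|\omega|>2^{K-1}$. The other bands are $2^{j-1}<|\omega|\le2^j$.

The Fourier transform of $\sigma'$ is $\pi\omega/\sinh(\pi\omega)$, which exceeds $1/4$ on $[-1,1]$. Dividing in the Fourier domain therefore defines linear maps $R_j$, for $j_0\le j<K$, with

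$$k_{2^jA}*R_ju=u_j,\qquad\|R_ju\|_{L^2}\le4\|u_j\|_{L^2}.$$

Put $R_Ku=u_K$. Then $\sum_j2^{jp}\|R_ju\|_{L^2}^2\le C2^{j_0p}\|u\|_{H^{p/2}}^2$.

It remains to localize. Let $\chi$ be smooth, equal to one on $I$ and supported within distance $1/2$ of $I$. Define

$$Eu=\chi\sum_{j_0\le j<K}k_{2^jA}*\big(1_{\mathbb R\setminus I'}R_ju\big).$$

Only values of the kernels at $|t|\ge1/2$ enter. With $N=\lceil p/2\rceil$, Young's inequality gives

$$\|Eu\|_{H^N}\le C\sum_{j\ge j_0}2^{jN}e^{-2^{j-1}}\|u\|_{L^2}.$$

Fix $j_0$ so that $E$ has norm at most $1/2$ on $H^{p/2}$. The functions $\mu_j=1_{I'}R_j(1-E)^{-1}u$ for $j\ge j_0$, and $\mu_j=0$ for $j<j_0$, have the required properties. ∎

The next lemma adapts the ridge-function representations used for shallow networks (Bach, 2017; Ongie et al., 2020).

**Lemma C.3.** *For $g\in C_c^\infty(\mathbb R^d)$ there is a function $\alpha$ of $(\rho,U,\bar v,\bar b)$ with*

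$$\mathbb E\alpha^2\le C\|g\|_{H^q}^2,\qquad\sup_{x\in\Omega}\big|\mathbb E[\alpha\varphi(x)]-g(x)\big|\le Cs^{-1/2}\|g\|_{H^q}.$$

*Proof.* Let $\mathcal U$ be the set of $U$ whose weight matrices are within $1/2$ of the identity in operator norm and whose biases have norm at most one. Then $\mathbb P(\mathcal U)\ge c$. For $U\in\mathcal U$, the map $T_U$ is a diffeomorphism onto its image. Its derivatives on a fixed ball, and those of its inverse on the image of that ball, are bounded uniformly in $U$.

Take a fixed cutoff $\chi$ equal to one on $\Omega$, and let $F=(\chi g)\circ T_U^{-1}$, extended by zero. The chain rule for integer orders, followed by interpolation, gives $\|F\|_{H^q}\le C\|g\|_{H^q}$.

Fourier inversion in polar coordinates gives $F(y)=\int_{\mathbb S^{d-1}}F_\theta(\theta\cdot y)\,d\theta$, where

$$F_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\omega|^{d-1}\hat F(\omega\theta)e^{i\omega t}d\omega.$$

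For $d=1$ the sphere carries counting measure. By Plancherel's theorem,

$$\int\|F_\theta'\|_{H^{p/2}}^2d\theta\le C\int_{\mathbb R^d}(1+|\zeta|^2)^{p/2}|\zeta|^{d+1}|\hat F(\zeta)|^2d\zeta\le C\|g\|_{H^q}^2.\tag{C.1}$$

Apply Lemma C.2 to $F_\theta'$ and integrate. For $t\in I$,

$$F_\theta(t)=\text{const}+\sum_{j<K}\int_{I'}\mu_j(t')\,\sigma\big(2^jA(t-t')\big)\,dt'+\int_{I'}\mu_K(t')1_{\{t>t'\}}\,dt'.\tag{C.2}$$

The $\mu_j$ depend measurably on $(U,A,\theta)$. Note that $\theta\cdot T_U(x)\in I$.

Use the coordinates $(\bar v,\bar b)=A(\theta,-t')$, so that $z(x)=A(\theta\cdot T_U(x)-t')$. Their density is

$$\varpi(A,t')=(2\pi)^{-(d+1)/2}A^de^{-A^2(1+t'^2)/2},$$

which is bounded below for $A\in[1,2]$ and $t'\in I'$. On this range, for $U\in\mathcal U$ and for the scale of index $j$ in (7), set

$$\alpha_0=\frac{\mu_j(t')}{\mathbb P(\mathcal U)\,\pi_j\,\varpi(A,t')}.$$

Set $\alpha_0=0$ elsewhere. Lemma C.2 and (C.1) give $\mathbb E\alpha_0^2\le C\|g\|_{H^q}^2$.

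Let $\tilde\varphi=1_{\{z>0\}}$ when $\rho=s$, and $\tilde\varphi=\varphi$ otherwise. By (C.2), $g(x)-\mathbb E[\alpha_0\tilde\varphi(x)]$ equals a constant $g_0$ on $\Omega$. Since $q>d/2$, the Sobolev embedding gives $|g_0|\le C\|g\|_{H^q}$. By symmetry $\mathbb E\tilde\varphi(x)=1/2$, so $\alpha=\alpha_0+2g_0$ satisfies $\mathbb E[\alpha\tilde\varphi(x)]=g(x)$.

Finally, $\mathbb E(\varphi(x)-\tilde\varphi(x))^2\le\mathbb Ee^{-2s|z(x)|}\le C/s$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 3.* Take $g$ and $\alpha$ from Lemmas C.1 and C.3. Put $M=\|g\|_{H^q}$ and $\alpha'=\alpha1_{\{|\alpha|\le\sqrt nM\}}$. Then $\mathbb E|\alpha-\alpha'|\le CM/\sqrt n$. So the function $g_1=\mathbb E[\alpha'\varphi]$ satisfies $|g_1-g|\le CM/\sqrt n$ on $\Omega$.

Set $a_k^*=\alpha_k'/\sqrt m$, where $\alpha_k'$ is the value of $\alpha'$ at block $k$. Then $a^*\cdot\phi(x)$ has mean $g_1(x)$ and variance at most $CM^2/m$. Also, $|a^*|^2$ has mean at most $CM^2$ and variance at most $CnM^4/m$. By the Markov and Chebyshev inequalities, with probability at least $1-C/n$,

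$$\|a^*\cdot\phi-g_1\|_\nu^2+\|a^*\cdot\phi-g_1\|_n^2\le M^2/n,\qquad|a^*|^2\le CM^2.$$

The theorem follows from $M^2/n\le\lambda M^2\le Ch^{2\beta}$. ∎

## D Proof of Theorem 4: generalization error and effective dimension

We follow the effective-dimension method for ridge regression (Caponnetto & De Vito, 2007), with $S$ in place of a multiple of the identity.

**Lemma D.1.** *With probability at least $1-C/n$, there is a matrix $\Phi'$ of rank at most $Ch^{-D}$ with $\|\Phi-\Phi'\|_F^2\le Cnh^{1+p}$.*

*Proof.* At most $Ch^{-D}$ cubes of a grid of mesh $h$ meet $\operatorname{supp}\nu$. Choose a base point $x_0\in\operatorname{supp}\nu$ in each, and fix an integer $N$ with $2N-1>p$. On each cube, let $\hat\varphi$ be the Taylor polynomial of $\varphi$ of degree $N-1$ at $x_0$ if $\rho\ne s$. If $\rho=s$, let $\hat\varphi=\varphi(x_0)$. All these functions lie in one linear space of dimension at most $Ch^{-D}$.

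Derivatives of $\varphi$ of order $N$ are bounded by $\rho^N\Pi e^{-\rho|z|}$. For $\rho\ne s$, the integral form of the remainder and (A.1) give

$$\mathbb E\big[(\varphi(x)-\hat\varphi(x))^2\mid\rho\big]\le Ch^{2N}\rho^{2N-1}.$$

For $\rho=s$, use the identity $\int_{\mathbb R}|\sigma(s(t+u))-\sigma(s(t'+u))|\,du=|t-t'|$. It gives

$$\mathbb E_{\bar b}(\varphi(x)-\varphi(x_0))^2\le|z(x)-z(x_0)|\le\Pi h.$$

Hence, for $x\in\operatorname{supp}\nu$,

$$\mathbb E(\varphi(x)-\hat\varphi(x))^2\le C\sum_{j<K}2^{-jp}h^{2N}2^{j(2N-1)}+Ch^{p+1}\le Ch^{1+p}.$$

Also $|\varphi-\hat\varphi|\le\Pi$, because $\rho h\le1$ when $\rho\ne s$.

Put $\Phi'_{ik}=\hat\varphi_k(X_i)/\sqrt m$. Given the inputs, $\|\Phi-\Phi'\|_F^2/n$ has mean at most $Ch^{1+p}$ and variance at most $C/m$. Since $h^{1+p}\ge1/n$, Chebyshev's inequality gives the claim. ∎

**Lemma D.2.** *Let $\Sigma=\int\phi\phi^\top d\nu$. With probability at least $1-1/n$, $\ \Sigma\preceq\frac2n\Phi^\top\Phi+\lambda I$.*

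*Proof.* Condition on $W_0$. Put $u_i=(\Sigma+\lambda I)^{-1/2}\phi(X_i)$ and $\Gamma=\mathbb Eu_iu_i^\top$. Then $|u_i|^2\le1/\lambda\le n$ and $\Gamma\preceq I$.

Apply Lemma A.2 to $Z_i=(\Gamma-u_iu_i^\top)/n$, with $R=1/n$, $t=1/2$ and $V=(\Gamma+ee^\top)/\gamma$ for any unit vector $e$. Outside an event of probability $4(n+1)e^{-\gamma/18}\le1/n$, we get $\Sigma-\frac1n\Phi^\top\Phi\preceq\frac12(\Sigma+\lambda I)$. ∎

*Proof of Theorem 4.* Work on the events of Theorems 2 and 3 and of the two lemmas. Write $y=\Phi a^*+e+\boldsymbol\xi$, where $\boldsymbol\xi$ is the noise vector and $|e|^2\le Cnh^{2\beta}$. Put

$$B=S^{-1/2}\Phi,\qquad M=I+B^\top B,\qquad Q=M^{-1/2}B^\top S^{-1/2}.$$

By Proposition 1,

$$M^{1/2}(\hat a-a^*)=-M^{-1/2}a^*+Qe+Q\boldsymbol\xi.$$

We have $\|Q\|^2\le C/\gamma$. Let $s_j(B)$ be the singular values of $B$. The Eckart–Young theorem gives

$$\|Q\|_F^2\le\frac C\gamma\sum_j\frac{s_j(B)^2}{1+s_j(B)^2}\le\frac C\gamma\Big(\operatorname{rank}\Phi'+\|S^{-1/2}(\Phi-\Phi')\|_F^2\Big)\le\frac{Ch^{-D}}\gamma.$$

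The matrix $Q$ and these two bounds involve only the inputs and the initialization. Conditionally on them, Lemma A.1 with $t=\log n$ gives $|Q\boldsymbol\xi|^2\le Ch^{-D}/\gamma$ with probability at least $1-1/n$.

Lemma D.2 and $S\preceq C\gamma I$ imply $\Sigma\preceq C\lambda M$. Thus

$$\|(\hat a-a^*)\cdot\phi\|_\nu^2\le C\Big(\lambda|a^*|^2+\frac{|e|^2}n+\frac{h^{-D}}n\Big)\le Ch^{2\beta}.$$

By Theorem 2, the first term of (4) has squared norm at most $n^{-2}$. The last term has squared norm at most $|\Theta^{-1}y|^2\lambda^2\le Cn\gamma^{-2}\lambda^2=C/n$. ∎

## E Proof of Theorem 5: convergence of gradient descent and SGD

Linearization through a small Hessian follows Liu et al. (2022). Confining SGD by a supermartingale follows Oymak & Soltanolkotabi (2019). Define the convex set

$$\mathcal B=\Big\{W:\ |W-W_0|\le n^{5/2},\ \max_k|W^k-W_0^k|\le\tau\Big\}.$$

**Lemma E.1.** *With probability at least $1-C/m$, for all $W\in\mathcal B$, $x\in\Omega$ and $k\le m$,*

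$$|\nabla_{W^k}f_W(x)|\le\tau n^{-3},\qquad|\nabla f_W(x)-\nabla f_{W_0}(x)|\le n^{-9/2},$$

$$|f_W(x)-f_{W_0}(x)-\nabla f_{W_0}(x)\cdot(W-W_0)|\le n^{-2}.$$

*Proof.* With the stated probability, every standard Gaussian in the initialization is at most $2\sqrt{\log m}$ in absolute value. Write $\Lambda$ for any quantity $C(\log m)^C$. On $\mathcal B$ we then have $|U_k|\le\Lambda$, $|v_k|\le\Lambda s$ and $|a_k|\le\Lambda\tau$.

The first and second parameter derivatives of $v_k\cdot T_{U_k}(x)+b_k$ are at most $\Lambda s$. Since $\tau s\ge1$, each block of the gradient of $f_W(x)$ has norm at most $\Lambda\tau s/\sqrt m\le\tau n^{-3}$.

The Hessian is block diagonal, with norm at most

$$\Lambda\tau s^2/\sqrt m\le\Lambda(ns^3/m)^{1/2}\le n^{-7}.$$

The last step uses $n^{15}s^3\le s^{27/4}\le m^{27/28}$. Taylor's theorem gives the other two claims. ∎

*Proof of Theorem 5.* Condition on data and an initialization in the events of Theorem 2 and Lemma E.1. Let $r_t=(f_{W_t}(X_i)-Y_i)_i$. Let $J(W)$ be the Jacobian of the residual vector, and write $J_0=J(W_0)$, so that $J_0J_0^\top=\Theta$. Put $|r|_*^2=r^\top\Theta^{-1}r$. Then

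$$c\gamma|r|_*^2\le|r|^2\le Cn|r|_*^2,\qquad|r_0|_*^2\le Cn/\gamma.$$

Let $\vartheta=1-c_1\eta\lambda$, with $c_1$ fixed in Step 2. Define

$$t_*=\inf\{t:\ |r_t|_*^2>n\vartheta^{2t}|r_0|_*^2\}.$$

*Step 1: the iterates stay in $\mathcal B$ up to time $t_*$.* For $t<t_*$ we have $|r_t|^2\le Cn^3\gamma^{-1}\vartheta^{2t}$. The increment $W_{t+1}-W_t$ is a combination of the vectors $\nabla f_{W_t}(X_i)$. Whatever the batch, its coefficients have absolute sum at most $2\eta|r_t|$. Moreover,

$$\sum_{t<t_*}2\eta|r_t|\le Cn^{3/2}\gamma^{-1/2}\lambda^{-1}=Cn^{5/2}\gamma^{-3/2}.\tag{E.1}$$

On $\mathcal B$ these gradients have norm at most $C\sqrt\gamma$, and their blocks have norm at most $\tau n^{-3}$. Since $\gamma$ is large, induction gives $W_t\in\mathcal B$ for all $t\le t_*$.

*Step 2: contraction.* Let $t<t_*$. Let $u$ have entries $(n/n_b)r_{t,i}$ for $i\in I_t$ and zero elsewhere. Conditionally on the past,

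$$\mathbb Eu=r_t,\qquad\mathbb E|u|^2=(n/n_b)|r_t|^2.$$

Since $|\phi|\le1$ and $u$ has at most $n_b$ nonzero entries, $u^\top\Theta u\le(n_b+C\gamma)|u|^2$. Choose $c_0$ so that $\eta(1+C\gamma/n_b)\le1/2$. For a suitable $c_1>0$,

$$\begin{aligned}\mathbb E\Big|r_t-\frac{2\eta}n\Theta u\Big|_*^2&=|r_t|_*^2-\frac{4\eta}n|r_t|^2+\frac{4\eta^2}{n^2}\mathbb E\,u^\top\Theta u\\&\le|r_t|_*^2-\frac{2\eta}n|r_t|^2\le(1-4c_1\eta\lambda)|r_t|_*^2.\end{aligned}$$

The true update is $r_{t+1}=r_t-\frac{2\eta}n\bar JJ(W_t)^\top u$, where $\bar J$ is the average of $J$ on the segment from $W_t$ to $W_{t+1}$. By Step 1 and Lemma E.1, both Jacobians are within $n^{-4}$ of $J_0$. Hence $\|\bar JJ(W_t)^\top-\Theta\|\le Cn^{-7/2}$.

As $|u|\le n|r_t|$, the two updates differ by at most $C\eta n^{-3}|r_t|_*$ in the norm $|\cdot|_*$. Minkowski's inequality and $\lambda\ge1/n$ give

$$\mathbb E|r_{t+1}|_*^2\le\vartheta^2|r_t|_*^2.$$

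So $\vartheta^{-2(t\wedge t_*)}|r_{t\wedge t_*}|_*^2$ is a nonnegative supermartingale. Its maximal inequality gives $\mathbb P(t_*<\infty)\le1/n$. On $\{t_*=\infty\}$, Step 1 gives the bound on $L_n(W_t)$, and (E.1) shows that $W_t$ converges.

*Step 3: comparison with $\bar f$.* Put $\Delta_t=W_t-W_0$. Let $P=J_0^\top\Theta^{-1}J_0$ be the orthogonal projection onto the span of the vectors $\nabla f_{W_0}(X_i)$. By (E.1) and Lemma E.1,

$$|(I-P)\Delta_t|\le C\gamma^{-1/2}n^{-2},\qquad|J_0\Delta_t-y-r_t|\le n^{-3/2}.$$

Since $\|J_0^\top\Theta^{-1}\|\le C\gamma^{-1/2}$, we obtain

$$|\Delta_t-J_0^\top\Theta^{-1}y|\le C\gamma^{-1/2}\big(|r_t|+n^{-3/2}\big).$$

Now $\bar f=f_{W_0}+\nabla f_{W_0}\cdot J_0^\top\Theta^{-1}y$ and $\int|\nabla f_{W_0}|^2d\nu\le C\gamma$. The last bound of Lemma E.1 therefore gives $\|f_{W_t}-\bar f\|_\nu\le C(|r_t|+n^{-3/2})$. ∎

## F Proof of Theorem 7: the cost of stopping SGD early

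*Step 1: reduction to a linear recursion.* Let $i_u$ be the index drawn at step $u$. Put

$$G_i=\nabla f_{W_0}(X_i),\qquad\bar G=\int\nabla f_{W_0}\,d\nu,\qquad M_u=I-2\eta G_{i_u}G_{i_u}^\top.$$

When part 1 of Theorem 2 holds, the choice of $c_0$ gives $2\eta|G_i|^2\le1$, so $\|M_u\|\le1$. Define $\bar\Delta_0=0$ and $\bar\Delta_{u+1}=M_u\bar\Delta_u+2\eta y_{i_u}G_{i_u}$.

On the event $\{t_*=\infty\}$ of Appendix E, Lemma E.1 shows that $\Delta_u$ satisfies the same recursion, up to an error of norm at most $C\eta\sqrt\gamma\,n^{-2}+2\eta|r_u|n^{-9/2}$ per step. By (E.1), $|\Delta_t-\bar\Delta_t|\le Ct\gamma^{-1/2}n^{-2}$. Also $|\bar G|\le C\sqrt\gamma$ and $t\le n\log n$. Hence, with probability at least $1-C/n$,

$$\|f_{W_t}-f^*\|_\nu\ge|Z|-\frac{C\log n}n,\qquad Z:=\int(f_{W_0}-f^*)\,d\nu+\bar G\cdot\bar\Delta_t.\tag{F.1}$$

We can write $Z=Z_0+\sum_iw_i\xi_i$, where $Z_0$ and $w$ depend only on the inputs, the initialization and the indices.

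*Step 2: the effect of a recently drawn label.* Blocks with $|\bar v|\le1$ and $\bar b\ge\sqrt d$ have $\varphi\ge1/2$ everywhere. With probability $1-o(1)$ they form a fixed positive fraction of all blocks. In that case $c\le\phi(x)\cdot\phi(x')\le1$ for all $x,x'$. Together with (B.3), this shows that with probability $1-o(1)$,

$$c_2\le\bar G\cdot G_j\le2\quad\text{for all }j,\qquad|\Theta_{jl}|\le2\quad\text{for all }j\ne l,$$

for a constant $c_2>0$.

Suppose $i=i_u$ occurs exactly once among $i_0,\dots,i_{t-1}$. Then $w_i=2\eta\,\bar G\cdot M_{t-1}\cdots M_{u+1}G_i$. Write the successive products as $G_i+\sum_{j\ne i}x_jG_j$, starting from $x=0$. A step with index $j\ne i$ changes only $x_j$, replacing it by

$$(1-2\eta\Theta_{jj})x_j-2\eta\Big(\Theta_{ji}+\sum_{l\ne i,j}\Theta_{jl}x_l\Big).$$

So $1+\sum_j|x_j|$ grows by a factor of at most $1+4\eta$ per step.

Choose $c_3>0$ with $e^{4c_3}-1\le c_2/4$, and put $k=\lfloor c_3/\eta\rfloor$. Then $k\asymp\gamma$ and $k\le t$. If $u\ge t-k$, we get $\sum_j|x_j|\le c_2/4$, and hence $w_i\ge c_2\eta$.

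*Step 3: counting such labels.* Let $N$ count the steps $u\in\{t-k,\dots,t-1\}$ whose index occurs exactly once. Then

$$\mathbb EN=k(1-1/n)^{t-1}\ge c\gamma e^{-t/n}\ge c\log n.$$

Two given steps both count with probability $(1-1/n)(1-2/n)^{t-2}\le(1-1/n)^{2t-3}$. Therefore $\operatorname{Var}N\le\mathbb EN+(\mathbb EN)^2/(n-1)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$|w|^2\ge c_2^2\eta^2N\ge c\gamma^{-1}e^{-t/n}.$$

Conditionally on everything except the noise, $\mathbb EZ^2\ge c(Z_0^2+|w|^2)$ and $\mathbb EZ^4\le C(Z_0^2+|w|^2)^2$. The Paley–Zygmund inequality gives $Z^2\ge c\gamma^{-1}e^{-t/n}$ with probability at least $c$.

Finally, $\gamma^{-1}e^{-t/n}\ge\gamma^{-2}\ge n^{-2+c}$, so the error term in (F.1) is negligible. ∎
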